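# An Untrusted Prover Barely Helps in Distribution-Free Testing of Conjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a distribution-free interactive proof of proximity, a tester may talk to an untrusted prover who knows both the function and the distribution. We charge one unit for each sample, each query, and each bit received from the prover. Consider a single-prover system with $t\ge1$ samples and total cost $b$ for monotone conjunctions, conjunctions, decision lists, or linear threshold functions over $\{0,1\}^n$, at distance $1/4$. We prove that $tb^2=\Omega(n/\log^2 n)$. The bound is unconditional, and it allows private coins, any number of rounds, and verifier messages of any length.

For monotone and general conjunctions at constant distance, we also give a tester that needs no prover and uses $O(t)$ samples and $O(\sqrt{n/t})$ queries, for every $t\le n^{1/3}$. For these two classes, this determines the tradeoff between samples and total cost up to a logarithmic factor, with or without a prover.

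**Key words and phrases:** property testing, distribution-free testing, interactive proofs of proximity, conjunctions, information complexity

## 1 Introduction

A property tester inspects a function at a few points and decides whether it belongs to a given class or is far from all of its members. When distance is measured under the uniform distribution, conjunctions can be tested with a number of queries independent of the number $n$ of variables [17]. In the *distribution-free* model of Goldreich, Goldwasser and Ron [13], distance is measured under an unknown distribution from which the tester can draw samples.

Glasner and Servedio [12] discovered that this change makes the simplest Boolean classes hard. They proved that monotone conjunctions, conjunctions, decision lists, and linear threshold functions all need $\Omega((n/\log n)^{1/5})$ oracle calls. For conjunctions at constant distance, Dolev and Ron [9] gave an $\tilde O(\sqrt n)$ upper bound. Chen and Xie [7] then proved bounds of $\Omega(n^{1/3}/\log^3 n)$ and $O(n^{1/3}\log^7 n)$. Later work raised the lower bound to $\tilde\Omega(\sqrt n)$ for decision lists [5] and to $\tilde\Omega(n)$ for linear threshold functions [6].

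**Testing with a prover** The argument in [12] gives the tester some help for free: every negative sample arrives with a variable that explains its label. This raises the question of how much help such a lower bound can withstand. Suppose the tester may ask arbitrary questions of someone who knows everything about the input, but who may lie.

This is the model of interactive proofs of proximity [10, 18]. Its distribution-free version was introduced by Aaronson, Gur, Rajgopal and Rothblum [1]. They showed that a prover can reduce the cost of distribution-free testing exponentially, and they asked whether one can beat the Chen–Xie lower bound for monotone conjunctions [1, Section 1.2.3].

Some charge for communication is needed. With $n$ bits the prover can name a monotone conjunction, which the verifier then checks on $O(1/\varepsilon)$ samples. For the same reason, sample lower bounds that hold regardless of communication, such as those of [8, 15], have no analogue here. We know of no earlier polynomial lower bound for proof systems for conjunctions.

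**This work** The *cost* of a verifier is its total number of samples, queries, and bits received. Whatever it sends is free, so it may show the prover entire samples.

**Theorem 1.1.** *Let $\mathcal C$ be the class of monotone conjunctions, conjunctions, decision lists, or linear threshold functions over $\{0,1\}^n$. If a single-prover distribution-free proof system for $\mathcal C$ at distance $1/4$ uses at most $t$ samples and has cost at most $b$, where $1\le t\le b$, then*
$$t\,b^2=\Omega(n/\log^2 n).$$
*In particular, $b=\Omega(n^{1/3}/\log^{2/3}n)$.*

For conjunctions, the whole tradeoff is nearly attained without a prover.

**Theorem 1.2.** *For every $1\le t\le n$ and $0<\varepsilon<1$, monotone conjunctions and conjunctions have one-sided distribution-free testers that use $O(t/\varepsilon)$ samples and $O((\sqrt{n/t}+\log n)/\varepsilon)$ queries.*

**Corollary 1.3.** *Fix $0<\varepsilon\le1/4$ and a sufficiently large constant $t_0$. For $t_0\le t\le n^{1/3}$, the least cost of verifying monotone or general conjunctions at distance $\varepsilon$ with $t$ samples lies between $\Omega(\sqrt{n/t}/\log n)$ and $O(\sqrt{n/t})$, with or without a prover.*

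Thus, once the prover's bits are counted, the answer to the question of [1] is negative. Even with no prover, the theorems sharpen both bounds of [7] and extend them to unequal numbers of samples and queries. For example, with a large constant number of samples, $\tilde\Theta(\sqrt n)$ queries are necessary and sufficient. We do not claim that Theorem 1.1 is tight for decision lists or linear threshold functions.

**Our approach** We start from an idea of [12]. In a no-instance, positive examples violate a few variables of an otherwise plausible conjunction. The function forgives a violation when a query shows enough of an example for that example to be recognized. A query that shows less is unlikely to contain a violation.

We make the prover behave in the same way. The difficulty is that a message can encode many samples jointly, in an arbitrary fashion. Our prover therefore runs a randomized decoder on the conversation. A hypercontractive inequality shows that the decoder selects only examples that the verifier really holds. Any example that it has not selected has leaked little information. We then adapt the analysis of set disjointness by Bar-Yossef, Jayram, Kumar and Sivakumar [3] to show that the prover can safely ignore those examples.

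Two other ingredients have precedents. Drawing each reply from a conditional distribution is the simulation-based prover of [11, 2]. Separating disclosed inputs from inputs about which little is known is in the spirit of [14].

**Organization** Section 2 contains definitions and tools. Section 3 proves the lower bound, and Section 4 gives the tester.

## 2 Preliminaries

A function $f$ is *$\varepsilon$-far* from a class $\mathcal C$ under a distribution $\mathcal D$ if $\Pr_{x\sim\mathcal D}[f(x)\ne g(x)]\ge\varepsilon$ for all $g\in\mathcal C$.

**Definition 2.1.** A *verifier* is a randomized algorithm that can query $f$, draw labeled samples from $\mathcal D$, send strings to a prover, and read bits from the prover. The prover knows $f$ and $\mathcal D$ and sees the verifier's messages. It does not see the verifier's coins or oracle calls. Neither party is computationally bounded. The verifier is a *proof system for $\mathcal C$ at distance $\varepsilon$* if, for every $\mathcal D$:

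- when $f\in\mathcal C$, some prover makes it accept with probability at least $2/3$;
- when $f$ is $\varepsilon$-far from $\mathcal C$, no prover makes it accept with probability above $1/3$.

Bounds on samples and cost must hold in every execution. A *tester* is a verifier that reads no bits.

**Notation and terminology** We identify a point of $\{0,1\}^n$ with its set $Z\subseteq[n]$ of zero coordinates. The monotone conjunction of the variables in $S$ is then
$$g_S(Z)=\mathbf 1[Z\cap S=\emptyset].$$
Information is measured in nats. The Hellinger distance $h$ is defined by $h^2(P,P')=\sum_o(\sqrt{P(o)}-\sqrt{P'(o)})^2$.

**The classes we consider** The four classes of Theorem 1.1 are defined as in [12]. They satisfy $\mathrm{MCONJ}\subseteq\mathrm{CONJ}\subseteq\mathrm{DL}\subseteq\mathrm{LTF}$. The lower bound uses only these inclusions and the standard estimate $|\mathrm{LTF}|\le2^{O(n^2)}$.

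**Fact 2.2.**

1. *If $Z_1,\dots,Z_n$ are independent, then $\sum_jI(Z_j;O)\le I(Z;O)$.*
2. *If $q\ge0$ and $\sum_oq(o)\le1$, then $I(Z;O)\le\mathbb E\ln\big(\Pr[O\mid Z]/q(O)\big)$.*
3. *Let $x$ be a bit with mean $\beta\le1/2$. Let $O$ have law $P$, and conditional laws $P_0,P_1$ given $x$. Then $I(x;O)\ge\beta h^2(P_1,P)$ and*
$$\tfrac{\beta}{2}\,h^2(P_0,P_1)\le I(x;O)\le\beta\big(5+\ln\tfrac1\beta\big)\,h^2(P_0,P_1).$$

The first two parts are standard. For the third, write $I(x;O)=\beta\,\mathrm{KL}(P_1\|P)+(1-\beta)\mathrm{KL}(P_0\|P)$. Whenever $P'\le MP$, we have $h^2(P',P)\le\mathrm{KL}(P'\|P)\le(2+\ln M)h^2(P',P)$ [4]. The claims then follow from the triangle inequality for $h$ and the convexity of $h^2$.

**Lemma 2.3.** *Let $w\ge4$, and let $(\tau_j,Y_j)$, $j\in[n]$, be independent pairs of finite random variables. Suppose that, for every $j$ and every value of $\tau_j$, the conditional law of $Y_j$ has $\chi^2$-divergence at most $1/(2w)$ from the law of $Y_j$. Then every $\psi\ge0$ satisfies*
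$$\big\|\mathbb E[\psi(Y)\mid\tau]\big\|_w\le\|\psi(Y)\|_2 .$$

*Proof.* Since $w\ge2$, the inequality tensorizes by Minkowski's inequality (see [16]), so assume $n=1$. Normalize $\mathbb E\psi=1$, let $v$ be the variance of $\psi$, and put $\gamma=\mathbb E[\psi\mid\tau]$. Cauchy–Schwarz gives $|\gamma-1|\le\sqrt{v/(2w)}$.

If $v\ge1$, then $\gamma\le1+\sqrt{v/8}\le\sqrt{1+v}$. If $v\le1$, Hoeffding's lemma gives $\mathbb E\gamma^w\le\mathbb Ee^{w(\gamma-1)}\le e^{wv/4}$, and $e^{v/4}\le\sqrt{1+v}$. □

## 3 The lower bound

We prove the following more general statement. Taking $\kappa=3$ gives Theorem 1.1.

**Theorem 3.1.** *Fix an integer $\kappa\ge2$. Let $\mathcal C\supseteq\mathrm{MCONJ}$ contain at most $2^{n^\kappa}$ functions. Every proof system for $\mathcal C$ at distance $1/4$ with at most $t$ samples and cost at most $b$, where $1\le t\le b$, satisfies $tb^2=\Omega_\kappa(n/\log^2n)$.*

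Suppose otherwise. Then there is a sequence of proof systems with $n\to\infty$ and
$$\zeta:=\frac{t\,b^2\ln^2n}{n}\to0 .$$
Raising $b$ to $\lceil\ln n\rceil$ if necessary preserves this, so assume $b\ge\ln n$. All asymptotic notation in this section refers to this sequence.

### 3.1 The two distributions

Set
$$p=\frac1{32t},\qquad \rho=\frac{400}n,\qquad \eta=\frac{\sqrt\zeta}b,\qquad \rho'=\frac\rho\eta,\qquad m=n^{\kappa+1},$$
$$Q=32b,\qquad \Lambda=8b\ln n,\qquad \theta=\tfrac12(n^3m)^{-2}e^{-\Lambda/t}.$$
Then
$$t\rho'=\frac{400\sqrt\zeta}{b\ln^2n},\tag{3.1}$$
so $\rho\le\rho'\le p$ for large $n$.

Both distributions begin with a partition $\tau=(H,L,R)$ of $[n]$. Each coordinate $j$ chooses its part $\tau_j$ uniformly and independently. Let $\nu_\tau$ be the law of a random set that includes the elements of $H$, $L$ and $R$ independently, with probabilities $p$, $\rho'$ and $\rho$ respectively.

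#### 3.1.1 The decoder

A *score* $s$ is a nonnegative function of tuples of at most $t$ sets that does not depend on their order. The *decoder* takes a score, an indexed *pool* of sets $(A_k)$, and a *base* set of indices $K_0$. It outputs an index set $K\supseteq K_0$ with $|K|\le t$, chosen with probability proportional to
$$\mathrm{wt}(K)=\theta^{|K|}\,s\big((A_k)_{k\in K}\big).$$
If all weights vanish, it outputs $K_0$. For $Z\subseteq[n]$, the *query score* is
$$s_Z\big((A_k)_{k\in K}\big)=2^{-|Z\setminus\bigcup_{k\in K}A_k|}.$$

#### 3.1.2 The YES distribution

- Draw $\tau$. Put each element of $R$ into a set $N$ independently with probability $\eta$, and let $S=R\setminus N$.
- Let $\nu'$ be the law of a set that includes elements independently, with probability $p$ on $H$, $\rho'$ on $L\cup N$, and $0$ on $S$.
- Output $g=g_S$, together with the law $\mathcal D_g$ of $A\cup\{j\}$, where $A\sim\nu'$ and $j\in[n]$ is uniform.

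The pair $(g,\mathcal D_g)$ depends only on $(H,L\cup N,S)$. For each such pair, fix a deterministic *honest prover* that is accepted with probability at least $2/3$.

#### 3.1.3 The NO distribution

- Draw $\tau$, and draw a *list* $A_1,\dots,A_m$ independently from $\nu_\tau$.
- Let $\mathcal D_f$ be the law of $A_k\cup\{j\}$ for uniform $k\in[m]$ and $j\in[n]$.
- Independently for each $Z\subseteq[n]$, run the decoder on the list with score $s_Z$ and empty base, obtaining $K$. Set $f(Z)=1$ exactly when $Z\cap R\subseteq\bigcup_{k\in K}A_k$.

Call $\mathbf 1[j\notin R]$ the *intended label* of the pair $(k,j)$. Section 3.3.4 shows that $f(A_k\cup\{j\})$ is usually the intended label. No member of $\mathcal C$ comes close to this.

**Lemma 3.2.** *With probability $1-o(1)$, for every $g'\in\mathcal C$, the value $g'(A_k\cup\{j\})$ differs from the intended label on at least a $0.27$ fraction of the pairs $(k,j)$.*

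*Proof.* With probability $1-o(1)$, each part of $\tau$ has size $(1/3+o(1))n$. Fix such a $\tau$.

Let $E$ be a part with inclusion probability $r\ge\rho$, let $A\sim\nu_\tau$, and let $j$ be uniform in $E$. The law of $A\cup\{j\}$ has density $Z\mapsto|Z\cap E|/(r|E|)$ with respect to $\nu_\tau$. This density has variance at most $1/(r|E|)\le1/100$, so the two laws are within total variation distance $1/20$.

Fix $g'$ and let $\beta=\Pr[g'(A)=1]$. The expected fraction of errors is at least
$$\frac{|R|}n\beta+\Big(1-\frac{|R|}n\Big)(1-\beta)-\frac1{20}\ge0.28 .$$
The actual fraction is an average of $m$ independent variables in $[0,1]$, so it falls below $0.27$ with probability $e^{-\Omega(m)}$. A union bound over $\mathcal C$ finishes the proof. □

### 3.2 The idea

A typical list member contains a constant number of elements of $R$. The cheating prover imitates the honest prover for $g_{R\setminus N}$, where $N$ should contain all elements of $R$ that occur in the sampled list members. It does not know which members were sampled, so it uses the decoder to identify those that the conversation gives away.

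Each of $H$, $L$ and $N$ has a separate role.

- The many elements of $H$ in a sample hide its few elements of $R$. The verifier cannot say much about the latter without identifying the sample.
- The set $N$ has about $\eta n/3\gg tb$ elements. This leaves the prover room to place $O(t)$ more elements in $N$ after it has already sent $b$ bits.
- The set $L$ hides $N$ from the honest prover. Otherwise that prover could name an element of $N$, and one query would separate $f$ from $g$.

### 3.3 Proof of Theorem 3.1

We first put the verifier in a convenient form.

**Rounds and hints** By padding, there are exactly $b$ rounds. In round $r$ the verifier sends a possibly empty string $a_r$ and reads a bit $M_r$. Write $T_r=(a_1,M_1,\dots,M_{r-1},a_r)$.

In place of samples, the verifier receives $t$ sets $X=(X_1,\dots,X_t)$, called *hints*. It shuffles them at random, adds a uniformly random coordinate to each, and queries the resulting points. It uses these labeled points as its samples. It makes at most $2b$ queries in all, and we may assume that it never repeats one. Write $X_J=(X_i)_{i\in J}$, $U_J=\bigcup_{i\in J}X_i$, and $U=U_{[t]}$.

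**Probes** In the first three experiments below, the verifier answers its own queries by making *probes*, which ask whether a coordinate belongs to a certain hidden set. To answer a query $Z$, it probes the elements of $Z\setminus U$ in increasing order, reusing earlier answers where it has them. It answers $0$ at the first "yes", and answers $1$ if there is none. After $Q$ probes in total it stops probing and treats every new coordinate as a "yes".

**Conversation scores** For a possible value $T$ of $T_r$, define
$$v_T(x)=\sum_{z\in\{0,1\}^Q}\Pr\big[\text{with hints }x\text{, probe answers }z\text{ and the prover bits of }T\text{, the verifier sends }a_1,\dots,a_r\big].$$
The probability is over the verifier's coins. Because of the shuffle, $v_T$ is symmetric.

Extend $v_T$ to shorter tuples by $v_T(x_J)=\mathbb E[v_T(X)\mid X_J=x_J]$, where $\tau$ is random and the $X_i$ are independent draws from $\nu_\tau$. The *conversation score* is $s_T=\sqrt{v_T}$. It is a fixed function and does not depend on the actual partition. For each $r$ and each tuple $x_J$, summing over the values $T$ of $T_r$ gives
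$$\sum_Tv_T(x_J)\le2^{Q+b}.\tag{3.2}$$

**Four experiments** In Experiments 1–3 we run the decoder in the background, with the hints as its pool. The verifier does not see the results.

- At each query $Z$, we use score $s_Z$ and empty base, obtaining $K(Z)$.
- After each message $a_r$, we use score $s_{T_r}$ and base $K_{r-1}$, obtaining $K_r$. Here $K_0=\emptyset$. We call the hints indexed by $K_r$ *disclosed*.

*Experiment 1.* Draw $(\tau,N)$ as in **YES**, and draw the hints from $\nu'$. Probes test membership in $S$. The prover is honest.

*Experiment 2.* Draw $\tau$, and draw the hints from $\nu_\tau$. Let $N$ contain all of $R\cap U$, and each element of $R\setminus U$ independently with probability
$$\eta_0=\frac{\eta(1-\rho')^t}{\eta(1-\rho')^t+1-\eta}\in[\eta/2,\eta].$$
Probes test membership in $R$. The prover is the honest prover for $(H,L\cup N,R\setminus N)$.

*Experiment 3.* Proceed as in Experiment 2, but without $N$. Draw each $M_r$ from its conditional law in Experiment 2 given
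$$G_r=(\tau,\ T_r,\ K_1,\dots,K_r,\ X_{K_r}).$$
If this value of $G_r$ is impossible in Experiment 2, take $M_r=0$. Experiment 2 is invariant under renumbering the hints. Hence the conditional law depends on which sets were disclosed in each round, but not on their indices.

*Experiment 4.* Draw an instance from **NO**. The hints are independent uniform members of the list, and queries are answered by $f$. The prover runs the decoder with scores $s_{T_r}$ as above, but with *the whole list* as its pool. It treats the selected sets as the disclosed hints and draws $M_r$ by the rule of Experiment 3.

The prover of Experiment 4 uses only $\tau$, the list, and the conversation. It is therefore a legitimate cheating prover.

The *record* of one of Experiments 1–3 consists of all its random variables except $N$. In each of them the verifier's coins are independent of $(\tau,N,X)$, so
$$\Pr[T_r=T\mid\tau,N,X]\le v_T(X),\tag{3.3}$$
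with $N$ omitted in Experiment 3. In particular, almost surely $v_{T_r}(X_J)>0$ for every $J$.

**Claim 3.3.** *If the decoder is run on pool $X$, with any base and a score $s$ that is positive on all $X_J$, then its output $K$ satisfies*
$$\mathbb E\big[s(X)/s(X_K)\big]\le(2/\theta)^t=e^{O(b\ln n)}.$$

*Proof.* The ratio is at most $\theta^{-t}\,\mathrm{wt}([t])/\mathrm{wt}(K)$. Each of the at most $2^t$ outcomes contributes at most $1$ to $\mathbb E[\mathrm{wt}([t])/\mathrm{wt}(K)]$. □

#### 3.3.1 Witnesses are rare

Borrowing a term from [12], call a query $Z$ a *witness* if $(Z\cap U)\setminus U_{K(Z)}$ meets $R$. A record is *good* if:

1. fewer than $Q$ probes are made;
2. every query with $|Z\setminus U|>\Lambda$ has $|(Z\setminus U)\cap R|>b\ln n$;
3. no query is a witness.

**Lemma 3.4.** *In Experiment 1, with probability $1-o(1)$, the record is good and no probe lands in $N$.*

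*Proof.* Given $X$, the coordinates are assigned to $H,L,N,S$ independently. By Bayes' rule, each $j\notin U$ lies in $S$ with probability at least $1/4$, and each $j\in U$ lies in $L\cup N$ with probability at most $3\rho'/p$.

*Condition 1.* Fix $X$, the verifier's coins, and a string of prover bits. At most $2b$ probes can return "yes", one for each query. By Hoeffding's inequality, the verifier reaches $Q=32b$ probes with probability at most $e^{-2b}$. Take a union bound over the $2^b$ strings.

*Condition 2.* Fix also the answers to the queries. There are at most $2^{3b}$ choices of bits and answers, and each choice determines the queries. A fixed set of more than $\Lambda$ coordinates outside $U$ has at most $b\ln n$ elements of $S$ with probability $e^{-\Omega(b\ln n)}$. Take a union bound again.

*Condition 3 and the probes.* Let $E$ be the union of the sets $(Z\cap U)\setminus U_{K(Z)}$ over all queries. We have
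$$s_Z(X)/s_Z(X_K)=2^{|(Z\cap U)\setminus U_K|}.$$
So Claim 3.3 and Markov's inequality give $|E|\le Cb^2\ln n$ with probability $1-o(1)$, for a constant $C$.

Once the decoder's coins are also fixed, each choice of bits and answers determines $E$. By (3.1), a fixed subset of $U$ of size at most $Cb^2\ln n$ has $o(b)$ elements of $L\cup N$ in expectation. It therefore has $b$ or more with probability $(o(1))^b$. A union bound over the $2^{3b}$ choices gives $|E\cap(L\cup N)|\le b$ with probability $1-o(1)$.

The hints, conversation, probes and decoder outputs depend on $(\tau,N)$ only through $(H,L\cup N,S)$. Given all of these, each element of $L\cup N$ lies in $N$ with probability $\eta/(1+\eta)$. Thus $N$ meets $E$ or a probed coordinate with probability at most $(b+Q)\eta+o(1)=o(1)$. Finally, $E\cap R=E\cap N$, because $E\subseteq U$ and $U\cap S=\emptyset$. □

**Lemma 3.5.** *The records of Experiments 1 and 2 are at total variation distance $o(1)$.*

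*Proof.* Given $\tau$, the membership pattern of a coordinate $j$ in the $t$ hints has the same law in both experiments unless $j\in R$. For $j\in R$ the two laws are
$$\eta\,\mathrm{Ber}(\rho')^t+(1-\eta)\delta_0\qquad\text{and}\qquad\mathrm{Ber}(\rho)^t,$$
where $\delta_0$ is the point mass on the zero pattern. They differ by at most $t\rho\rho'$ on each pattern of weight one. Each gives mass at most $t^2\rho\rho'$ to the patterns of larger weight. By (3.1), the laws of $(\tau,X)$ are within distance $O(nt^2\rho\rho')=o(1)$.

By the choice of $\eta_0$, the law of $N$ given $(\tau,X)$ is the same in both experiments. When $(\tau,N,X)$ and all coins agree, the two runs coincide until a probe lands in $N$. Lemma 3.4 bounds the probability of that event. □

#### 3.3.2 The prover needs only the disclosed hints

All probabilities in this subsection refer to Experiment 2. Let $\alpha_i=X_i\cap R$, and let $X_{-i}$ denote the hints other than $X_i$.

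Let $\Pi_i$ be the chronological sequence of probes with their answers, verifier messages, index sets $K_r$, and prover bits. Cut it off *just before the message $a_r$ that causes $i$ to be disclosed*. If $i$ is never disclosed, cut it off after $M_b$.

**Lemma 3.6.** *The divergence $\mathrm{KL}(\text{record of Experiment 2}\,\|\,\text{record of Experiment 3})$ is at most $\sum_{i=1}^tI(\alpha_i;\Pi_i\mid\tau,X_{-i})$.*

*Proof.* The set $N$ depends on $X$ only through $\alpha=(\alpha_1,\dots,\alpha_t)$, given $\tau$, and only the prover looks at $N$. Hence the law of $M_r$ given the earlier record is determined by $(\tau,\alpha,T_r)$. All other steps follow the same rule in both experiments. By the chain rule, the divergence equals
$$\sum_rI(M_r;\alpha\mid G_r)=\sum_i\sum_rI(M_r;\alpha_i\mid G_r,\alpha_{<i}).$$

Fix $i$. If $i\notin K_r$, put $C_r=(a_r,K_r,X_{K_r})$ and $M'_r=M_r$. Otherwise put $C_r=M'_r=\bot$. When $i\in K_r$, the variable $G_r$ determines $\alpha_i$. So the $r$-th term equals
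$$I(M'_r;\alpha_i\mid\tau,\alpha_{<i},C_1,M'_1,\dots,C_r).$$
These terms sum to at most $I(\alpha_i;C_1,M'_1,\dots,C_b,M'_b\mid\tau,\alpha_{<i})$. The variables $\alpha_{<i}$, $C_r$ and $M'_r$ are functions of $(\tau,X_{-i},\Pi_i)$, and $\alpha_i$ is independent of $X_{-i}$ given $\tau$. The lemma follows. □

**Lemma 3.7.** *For every $i$, we have $I(X_i,\tau,N;\Pi_i\mid X_{-i})=O(b\ln n)$.*

*Proof.* Let $\pi$ be a value of $\Pi_i$ with $r$ completed rounds, and write $T=T_r$ and $K=K_r$. If $r=0$, take $v_T\equiv1$. By (3.3), $\Pr[\Pi_i=\pi\mid\tau,N,X]\le v_T(X)$. Since $i\notin K$, the number $v_T(X_K)$ is determined by $\pi$ and $X_{-i}$.

Apart from $T$, the sequence $\pi$ consists of $r$, the last prover bit, the disclosure times of at most $t$ indices, and at most $Q$ probes with their answers and rounds. These data take $e^{O(b\ln n)}$ values. By (3.2), there is a number $C_0=e^{O(b\ln n)}$ such that $q(\pi)=v_T(X_K)/C_0$ sums to at most $1$.

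Fact 2.2(2) now bounds the information by
$$\ln C_0+2\,\mathbb E\ln\frac{s_T(X)}{s_T(X_K)}\ \le\ \ln C_0+2\ln\Big(1+\sum_{r=1}^b\mathbb E\frac{s_{T_r}(X)}{s_{T_r}(X_{K_r})}\Big).$$
This is $O(b\ln n)$ by Claim 3.3. □

The next lemma shows that very little of this information concerns $\alpha_i$. Its auxiliary variable and cut-and-paste step come from [3].

**Lemma 3.8.** *For every $i$, we have $I(\alpha_i;\Pi_i\mid\tau,X_{-i})=O(\rho\,b\ln^2n/\eta)$.*

*Proof.* Condition throughout on a value of $X_{-i}$, and let $U'$ be the union of those hints. Write $\Pi=\Pi_i$. Let $x\in\{0,1\}^n$ be the indicator vector of $X_i$, and let $\sigma_j\in\{H,L,N,S\}$ be the type of coordinate $j$, where $S=R\setminus N$. The *states* $(\sigma_j,x_j)$ are independent across $j$. Put $B=I(x,\sigma;\Pi)$.

For $j\notin U'$, each value of $\tau_j$ has probability at least $1/4$. Given $\tau_j=R$, we have $x_j=1$ with probability $\rho$, and in that case $\sigma_j=N$. If instead $x_j=0$, then $\sigma_j=N$ with probability $\eta_0$.

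*Product structure.* We can write
$$\Pr[\Pi=\pi\mid x,\sigma]=\Phi_\pi(x)\,\Psi_\pi(\sigma).\tag{3.4}$$
Here $\Psi_\pi(\sigma)$ indicates that the probe answers and prover bits in $\pi$ are correct for $\sigma$. The factor $\Phi_\pi(x)$ is the probability that the verifier and decoder, when fed those answers and bits, produce the rest of $\pi$ and then reach the cutoff. This factor does not involve $\sigma$, because the conversation scores do not.

Define $W_j$ as follows, using fresh coins. For $j\notin U'$:

- in state $(H,1)$, let $W_j=\mathsf{hint}$;
- in state $(N,0)$ or $(S,0)$, let $W_j=\mathsf{type}$;
- in state $(H,0)$, choose one of these two values uniformly.

In all other cases, let $W_j$ be the state itself. Each $W_j$ determines $x_j$ or $\sigma_j$, so $x_{-j}$ and $\sigma_{-j}$ are independent given $W_{-j}$. Each $W_j$ also determines whether $j\in\alpha_i$.

*One coordinate.* Fix $j\notin U'$. Let $P_{H0},P_{H1},P_{N0},P_{N1}$ be the laws of $(\Pi,W_{-j})$ given the indicated state of $j$. Let $P_{R0}$ be its law given $\tau_j=R$ and $x_j=0$. Use $\tilde P$ for the corresponding laws of $(\Pi,W_{-j},\tau_{-j})$.

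By (3.4) and conditional independence, $\tilde P_{\sigma_jx_j}(\pi,\omega,\tau')$ is the product of a function of $(\pi,\omega,x_j)$ and a function of $(\pi,\omega,\tau',\sigma_j)$. Substituting this into the definition of $h$ gives
$$h(\tilde P_{N1},\tilde P_{N0})=h(P_{N1},P_{N0}),\qquad h(P_{N1},P_{H0})=h(P_{N0},P_{H1}).$$
The second identity and the triangle inequality give
$$h(P_{N1},P_{N0})\le h(P_{H0},P_{H1})+2h(P_{H0},P_{N0}).$$
Marginalizing cannot increase $h$. Using the triangle inequality twice more, we obtain
$$h(\tilde P_{N1},\tilde P_{R0})\le h(P_{H0},P_{H1})+2h(P_{H0},P_{R0})+3h(\tilde P_{N0},\tilde P_{R0}).\tag{3.5}$$

*Summing over coordinates.* The states are independent given $W$, and also given $(W,\tau)$. Moreover, $\Pi$ is independent of $(W,\tau)$ given $(x,\sigma)$. Fact 2.2(1) therefore gives
$$\sum_jI(\sigma_j,x_j;\Pi\mid W)\le B,\qquad\sum_jI(\sigma_j,x_j;\Pi\mid W,\tau)\le B.$$
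For $j\notin U'$, apply the lower bounds in Fact 2.2(3) to three events, each of probability $\Omega(1)$.

- In the first sum, the event $W_j=\mathsf{hint}$ contributes $\Omega(p)\,h^2(P_{H0},P_{H1})$.
- In the first sum, the event $W_j=\mathsf{type}$ contributes $\Omega(1)\,h^2(P_{H0},P_{R0})$.
- In the second sum, the event that $W_j=\mathsf{type}$ and $\tau_j=R$ contributes $\Omega(\eta)\,h^2(\tilde P_{N0},\tilde P_{R0})$.

Since $\eta\le p$ for large $n$, inequality (3.5) yields
$$\sum_{j\notin U'}h^2(\tilde P_{N1},\tilde P_{R0})=O(B/\eta).$$

The chain rule gives
$$I(\alpha_i;\Pi\mid\tau)\le\sum_j\Pr[\tau_j=R]\cdot I(x_j;\Pi,W_{-j},\tau_{-j}\mid\tau_j=R).$$
For $j\notin U'$, Fact 2.2(3) bounds the summand by $O(\rho\ln n)\,h^2(\tilde P_{N1},\tilde P_{R0})$. For $j\in U'$, bound the information by the entropy of $x_j$, which is $O(\rho\ln n)$. Altogether,
$$I(\alpha_i;\Pi\mid\tau)\le O(\rho\ln n)\big(B/\eta+\mathbb E|U'\cap R|\big).$$
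Now average over $X_{-i}$. The mean of $B$ is $O(b\ln n)$ by Lemma 3.7, and the mean of $|U'\cap R|$ is at most $400t$. □

**Corollary 3.9.** *The records of Experiments 2 and 3 are at total variation distance $o(1)$.*

*Proof.* By Lemmas 3.6 and 3.8, the divergence is $O(t\rho b\ln^2n/\eta)=O(\sqrt\zeta)$. Apply Pinsker's inequality. □

#### 3.3.3 The decoder ignores unsampled members of the list

Fix $\tau$ and $X$. Call a score $s$ *safe* if it is positive on every $X_J$ and, for all $J\subseteq[t]$ and $1\le u\le t-|J|$,
$$\mathbb E_{Y\sim\nu_\tau^u}\,\frac{s(X_J,Y)}{s(X_J)}\le\Big(e^\Lambda\,\frac{s(X)}{s(X_J)}\Big)^{u/(2t)}.\tag{3.6}$$

**Lemma 3.10.** *Enlarge the pool $X$ by $m-t$ independent draws from $\nu_\tau$, called decoys. With a safe score and any base contained in $[t]$, the decoder selects a decoy with probability at most $2n^{-3}$.*

*Proof.* Let $\Sigma=\sum_J\mathrm{wt}(J)$, where $J$ ranges over the subsets of $[t]$ that contain the base. Fix $u\ge1$ and put $\beta=u/(2t)$. By (3.6), the expected total weight of the outputs with exactly $u$ decoys is at most
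$$(m\theta)^u\,(e^\Lambda\theta^{-t})^\beta\sum_J\mathrm{wt}(J)^{1-\beta}\,\mathrm{wt}([t])^\beta .$$
By Hölder's inequality, the sum is at most $2^{t\beta}\Sigma$. The whole expression is therefore at most
$$\big(m\sqrt{2\theta e^{\Lambda/t}}\big)^u\,\Sigma=n^{-3u}\,\Sigma.$$
Divide by $\Sigma$ and sum over $u$. □

**Lemma 3.11.** *If $|Z\setminus U|\le\Lambda$, then $s_Z$ is safe.*

*Proof.* Let $d=|Z\setminus U_J|$. The $u$ sets in $Y$ cover these $d$ elements independently, each with probability at most $up$. So the left side of (3.6) is at most $(1+up)^d\le(2^d)^{u/(2t)}$. Moreover, $2^d=2^{|Z\setminus U|}s_Z(X)/s_Z(X_J)$. □

**Lemma 3.12.** *In Experiment 3, with probability $1-o(1)$, all the scores $s_{T_r}$ are safe.*

*Proof.* Fix $r$, $J$ and $u$, and put $w=4t/u\ge4$. Let $\gamma_T(\tau,X_J)$ be the left side of (3.6) for $s=s_T$, or zero if $v_T(X_J)=0$.

First fix $T$ and condition only on $X_J$. Let $Y\sim\nu_\tau^u$, and let $Y_j\in\{0,1\}^u$ be the membership pattern of coordinate $j$ in $Y$. The pairs $(\tau_j,Y_j)$ are independent. We check the hypothesis of Lemma 2.3.

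A pattern of length at most $t$ is at most $32/31$ times as likely in any part as it is in $H$. It follows that $\Pr[\tau_j=H\mid X_J]\ge31/95$. It also follows that conditioning on $\tau_j$ multiplies the probability of any value of $Y_j$ by at most $(32/31)(95/31)<4$.

All these laws give mass at least $1-up$ to the zero pattern, so their total variation distances are at most $up$. When the likelihood ratio is at most $4$, the $\chi^2$-divergence is at most four times the total variation distance. Here that bound is $4up=1/(2w)$, as required.

When $v_T(X_J)>0$, the function $\psi(Y)=s_T(X_J,Y)/s_T(X_J)$ satisfies $\mathbb E[\psi^2\mid X_J]=1$, by the definition of $v_T$ on short tuples. Lemma 2.3 gives $\mathbb E[\gamma_T^w\mid X_J]\le1$.

Now consider the actual conversation. By (3.3) and (3.2),
$$\mathbb E\Big[\gamma_{T_r}^w\,\frac{v_{T_r}(X_J)}{v_{T_r}(X)}\Big]\le\sum_T\mathbb E\big[\gamma_T^w\,v_T(X_J)\big]\le\sum_T\mathbb E\,v_T(X_J)\le2^{Q+b}.$$
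Inequality (3.6) fails exactly when the quantity inside the first expectation exceeds $e^{2\Lambda}$. By Markov's inequality and a union bound over $r,J,u$, the failure probability is at most $bt\,2^{t+Q+b}e^{-2\Lambda}=o(1)$. □

**Lemma 3.13.** *Experiments 3 and 4 can be coupled so that, with probability $1-o(1)$, they have the same partition, hints, verifier coins, query answers and conversation.*

*Proof.* The list indices of the hints are distinct except with probability $t^2/m$. Given that they are, the list consists of the hints and $m-t$ decoys. Generate a run of Experiment 3, and generate the decoys independently of it given $\tau$.

The following hold with probability $1-o(1)$.

- The record is good, by Lemmas 3.4 and 3.5 and Corollary 3.9.
- All conversation scores are safe, by Lemma 3.12.
- Every list member has at most $\ln n$ elements of $R$, since $m(400e/\ln n)^{\ln n}=o(1)$.

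Conditioned on selecting no decoy, the decoder on the list has the same output law as the decoder on the hints. So, at each decoder call of Experiment 3, raise a flag with the probability that the corresponding call on the list would select a decoy. While the runs agree, Experiment 4 copies the output at an unflagged call. At a flagged call it draws an output conditioned on containing a decoy. This also generates $f$ correctly, because its values use independent decoder calls and no query is repeated.

There are at most $3b$ calls. By Lemma 3.10, applied conditionally on the run of Experiment 3, some call with a safe score is flagged with probability at most $6b/n^3$. Exclude this event too. Then the two provers see the same disclosed sets and can be coupled to send the same bits. It remains to compare the answers to a query $Z$.

If $|Z\setminus U|\le\Lambda$, then $s_Z$ is safe by Lemma 3.11, so $f(Z)=\mathbf 1[Z\cap R\subseteq U_{K(Z)}]$. Since $Z$ is not a witness, this equals $\mathbf 1[Z\cap R\subseteq U]$, which is the answer found by probing.

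If $|Z\setminus U|>\Lambda$, then $Z\setminus U$ has more than $b\ln n$ elements of $R$. No $t$ list members can cover them, so both answers are $0$. □

#### 3.3.4 Completing the proof

In Experiment 1, probing computes $g_S$ correctly unless the limit of $Q$ probes is reached. By completeness and Lemma 3.4, the verifier accepts with probability at least $2/3-o(1)$. By Lemma 3.5, Corollary 3.9 and Lemma 3.13, the same is true in Experiment 4.

The verifier's first query in Experiment 4 is $A_k\cup\{j\}$ for a uniform pair $(k,j)$. By Lemma 3.13, its answer is $\mathbf 1[j\notin R\setminus U]$ with probability $1-o(1)$. Also $\Pr[j\in R\cap U]\le t\rho=o(1)$. So the expected fraction of pairs on which $f$ misses the intended label is $o(1)$.

By Markov's inequality and Lemma 3.2, $f$ is $1/4$-far from $\mathcal C$ under $\mathcal D_f$ with probability $1-o(1)$. Soundness then bounds the acceptance probability in Experiment 4 by $1/3+o(1)$. This contradiction proves Theorem 3.1. □

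## 4 A matching tester

This section proves Theorem 1.2. It suffices to treat monotone conjunctions, by the following standard reduction (compare [9, 7]). Draw $O(1/\varepsilon)$ samples, and accept if none is positive, since the zero function is a conjunction. Otherwise, complement variables so that one positive sample becomes $1^n$, and test for monotone conjunctions.

We use the binary search of Dolev and Ron [9]. We also use Chen and Xie's idea [7] of comparing a query that contains a planted relevant variable with one that contains such a variable by accident. The difference is that we pad both queries with a random subset of all the irrelevant variables, found by queries. This lets queries take the place of samples.

### 4.1 The algorithm

Let $S=\{j:f(\{j\})=0\}$. Given a nonempty set $Z$ with $f(Z)=0$, *binary search* splits $Z$ in half and recurses on the first of the two halves on which $f$ is $0$. It fails if there is no such half. Otherwise it finds an element of $Z\cap S$ with $O(\log n)$ queries.

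Let $\gamma=1/(2\sqrt{nt})$. A *$\gamma$-random set* contains each element of $[n]$ independently with probability $\gamma$. The tester rejects if $f(\emptyset)=0$. It then repeats the following $\lceil600/\varepsilon\rceil$ times, and accepts if it never rejects.

1. Draw $t$ samples, and let $U$ be the union of the positive ones.
2. Draw a $\gamma$-random set $P$, and find $P\cap S$ by singleton queries. Reject if $P\cap S\cap U\ne\emptyset$.
3. Draw another sample. If it is negative, run binary search on it. Reject if the search fails, or if it returns $j$ such that $j\in U$ or $f((P\setminus S)\cup\{j\})=1$.
4. Draw $\lceil1/(\gamma t)\rceil$ fresh $\gamma$-random sets $P'$. Reject if any of them satisfies $f\big((P\setminus(S\cup U))\cup(P'\cap U)\big)=0$.

If $f$ is a monotone conjunction, then $f=g_S$ and $U\cap S=\emptyset$, so the tester accepts. One iteration uses $t+1$ samples and $O(\sqrt{n/t}+\log n)$ queries in expectation.

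### 4.2 Proof of Theorem 1.2

**Lemma 4.1.** *If $f(\emptyset)=1$ and $f$ is $\varepsilon$-far from $\mathrm{MCONJ}$ under $\mathcal D$, then one iteration rejects with probability at least $\varepsilon/192$.*

*Proof.* If the negative points on which the search fails have mass at least $\varepsilon/2$, then Step 3 suffices. Assume that they have less. For $j\in S$, let $\mu(j)$ be the mass of the negative points on which the search returns $j$.

Form a network with:

- an arc of capacity $\mathcal D(Z)$ from the source to each positive point $Z$;
- an arc of infinite capacity from $Z$ to each $j\in Z\cap S$;
- an arc of capacity $\mu(j)$ from each $j\in S$ to the sink.

Take a cut of finite capacity, and let $S'$ be the set of variables on the sink side. Apart from points where the search fails, $g_{S'}$ can disagree with $f$ only on positive points that meet $S'$ and on negative points whose search ends outside $S'$. The cut pays for both kinds, so its capacity is at least $\varepsilon/2$. Hence there is a flow $\phi$ of value at least $\varepsilon/2$. Let $\phi(j)\le\mu(j)$ be the flow through $j$.

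For the analysis, tag each positive sample $Z$ of Step 1 with at most one variable, choosing $j$ with probability $\phi(Z,j)/\mathcal D(Z)$. Each sample then receives tag $j$ with probability $\phi(j)$, and every tag lies in $U\cap S$.

Call $j\in S$ *unstable* if $\Pr_P[f((P\setminus S)\cup\{j\})=1]>1/2$. Call any other $j\in S$ *common* if $\phi(j)\ge1/t$, and *rare* otherwise. One of the three kinds carries flow at least $\varepsilon/6$.

If the search in Step 3 returns an unstable $j$, that step rejects with probability at least $1/2$. The same holds for a common $j$, because $\Pr[j\in U]\ge1-1/e$. In either of these cases, the iteration rejects with probability at least $\varepsilon/12$.

In the remaining case, let $G$ be the set of rare tags. Then $|G|\le t$ and
$$\mathbb E|G|=\sum_{j\text{ rare}}\big(1-(1-\phi(j))^t\big)\ge\frac{t\varepsilon}{12}.$$
Fix the samples and their tags. It suffices to show that the iteration rejects with probability at least $|G|/(16t)$. If $|U\cap S|>1/\gamma$, then Step 2 rejects with probability at least $1/2$. So assume $|U\cap S|\le1/\gamma$.

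The set $F=(P\setminus(S\cup U))\cup((P'\cap U)\setminus S)$ has the same law as $P\setminus S$. Thus, for each $j\in G$, the quantity
$$\pi_j(P)=\Pr_{P'}[f(F\cup\{j\})=0]$$
has mean at least $1/2$. The event $P'\cap U\cap S=\{j\}$ is independent of $(P,F)$ and has probability at least $\gamma(1-\gamma)^{1/\gamma}\ge\gamma/4$. These events are disjoint for different $j$.

Given $P$, each trial of Step 4 therefore rejects with probability at least
$$y=\frac\gamma4\sum_{j\in G}\pi_j(P).$$
Since $y\le\gamma t/4$, some trial rejects with probability at least $1-e^{-y/(\gamma t)}\ge y/(2\gamma t)$. Averaging over $P$ gives at least $|G|/(16t)$. □

By Lemma 4.1, the tester rejects a far function with probability at least $1-e^{-3}$. To make the query bound hold in every execution, stop and accept when the number of queries exceeds twenty times the bound on its expectation. This lowers the rejection probability by at most $1/20$, and Theorem 1.2 follows. □

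## 5 Conclusion

For conjunctions at constant distance, a verifier with a prover costs within a logarithmic factor of what a tester costs alone, at every sample budget from a large constant up to $n^{1/3}$.

Two questions remain open. Our bound adds queries and prover bits together, so it does not determine how long a proof must be when the verifier makes very few oracle calls. For monotone conjunctions with constantly many calls, the answer lies between $\Omega(\sqrt n/\log n)$ and $n$ bits. In addition, decision lists and linear threshold functions are harder to test than conjunctions [5, 6], and we do not know whether a prover can bring their cost down to $\tilde O(n^{1/3})$.

## References

[1] H. Aaronson, T. Gur, N. Rajgopal, and R. D. Rothblum: Distribution-free proofs of proximity. *CCC*, 2024. arXiv:2308.08874.

[2] W. Aiello and J. Håstad: Statistical zero-knowledge languages can be recognized in two rounds. *J. Comput. System Sci.* 42, 1991.

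[3] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar: An information statistics approach to data stream and communication complexity. *J. Comput. System Sci.* 68, 2004.

[4] L. Birgé and P. Massart: Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli* 4, 1998.

[5] X. Chen, Y. Fei, and S. Patel: Distribution-free testing of decision lists with a sublinear number of queries. *STOC*, 2024. arXiv:2404.11103.

[6] X. Chen and S. Patel: Distribution-free testing for halfspaces (almost) requires PAC learning. *SODA*, 2022.

[7] X. Chen and J. Xie: Tight bounds for the distribution-free testing of monotone conjunctions. *SODA*, 2016. arXiv:1511.03333.

[8] A. Chiesa and T. Gur: Proofs of proximity for distribution testing. *ITCS*, 2018.

[9] E. Dolev and D. Ron: Distribution-free testing for monomials with a sublinear number of queries. *Theory of Computing* 7:155–176, 2011.

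[10] F. Ergün, R. Kumar, and R. Rubinfeld: Fast approximate probabilistically checkable proofs. *Inform. and Comput.* 189, 2004.

[11] L. Fortnow: The complexity of perfect zero-knowledge. *STOC*, 1987.

[12] D. Glasner and R. A. Servedio: Distribution-free testing lower bounds for basic Boolean functions. *Theory of Computing* 5:191–218, 2009.

[13] O. Goldreich, S. Goldwasser, and D. Ron: Property testing and its connection to learning and approximation. *J. ACM* 45:653–750, 1998.

[14] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman: Rectangles are nonnegative juntas. *SIAM J. Comput.* 45, 2016.

[15] S. Mutreja and J. Shafer: PAC verification of statistical algorithms. *COLT*, 2023.

[16] R. O'Donnell: *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[17] M. Parnas, D. Ron, and A. Samorodnitsky: Testing basic Boolean formulae. *SIAM J. Discrete Math.* 16:20–46, 2002.

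[18] G. N. Rothblum, S. Vadhan, and A. Wigderson: Interactive proofs of proximity: delegating computation in sublinear time. *STOC*, 2013.
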